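# LOWER BOUNDS ON THE HIERARCHY OF COPOSITIVITY IN THE PRESENCE OF SLACK AND AUXILIARY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratic optimization model of Arima, Kim and Kojima, a hierarchy of copositivity among the equality constraints makes the completely positive relaxation exact. We show that a long hierarchy cannot in general be replaced by a short one, even if new variables are allowed. We consider reformulations of a problem in $n$ nonnegative variables over a polyhedral cone with at most $s$ inequalities, where $s\ge n$, and require their relaxations to be exact for every quadratic objective in the original variables. If only slack variables are added, some problems in the model need $n^2/2-O(n\log s)$ equalities, while $n(n-1)/2+1$ always suffice. If $k$ arbitrary auxiliary variables are also added, where $1\le k\le cn/\log^3 s$, some problems still need $c\,(n/(k\log n\log s))^2$ equalities. Here $c>0$ is an absolute constant, and the problems depend on $n$, $k$ and $s$.

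**Key words.** Completely positive programming, hierarchy of copositivity, slack variables, extended formulations, facial reduction.

**AMS subject classifications.** 90C20, 90C25, 90C26

## 1. Introduction

Burer [3] showed that a quadratic optimization problem (QOP) with linear constraints in nonnegative and binary variables can be written as a linear problem over the completely positive cone (CPP). Arima, Kim and Kojima [1] extended this to QOPs whose quadratic equalities form a *hierarchy of copositivity*: each constraint function is nonnegative wherever the preceding constraints hold. Peña, Vera and Zuluaga [14] used a similar condition for polynomial optimization.

The model of [1] allows any number of levels, but its examples need very few. Section 5.2 of [1] uses slack variables to reduce an example with three levels to one level. The same device gives a CPP with two equalities for every problem in Burer's class. We ask how far this compression extends to the whole model.

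Earlier work on this question concerns the faces of the completely positive cone. Kim, Kojima and Toh [9] showed that hierarchies describe exactly these faces. Non-exposed faces exist for $n\ge5$ (Zhang [18]; see also [13]), so one level does not always suffice in the original variables. The least number of levels is the singularity degree of the face in the sense of Wang and Wolkowicz [16]. Nishijima [12] constructed chains of $n(n+1)/2+1$ faces and asked whether the resulting quadratic upper bound on the singularity degree is tight. The faces in those chains are given by zero patterns, so each needs only one level. For linear systems over the semidefinite and doubly nonnegative cones, the singularity degree is at most $n$ [10, 15], and linear growth occurs in Shor relaxations of binary problems [7]. Those lower bounds depend on the chosen equations, since every face of the semidefinite cone is exposed. We know of no published lower bound on the number of levels that grows with $n$.

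Our bounds hold for every choice of equalities, whether or not they form a hierarchy. Theorem 3.5 shows that $(1/2-o(1))n^2$ equalities can be necessary even after $2^{o(n)}$ slack variables are added. The constant $1/2$ is optimal. Theorem 3.10 also allows auxiliary variables that enter the quadratic constraints freely, such as new binary variables. With polynomially many linear inequalities, it shows that $n^{o(1)}$ such variables can leave $n^{2-o(1)}$ equalities, and that $\Omega(n/\log^3n)$ of them can be needed to reach a bounded number of equalities.

The construction forces the levels to remove a sequence of small planar sets one at a time. This mechanism is modeled on Sturm's example for linear matrix inequalities [15]. The work lies in fitting almost $n^2/2$ such sets into $n$ nonnegative variables and in protecting them against new inequalities and variables.

Section 2 fixes the notation and defines the reformulations. Section 3 states the lemmas and derives the theorems from them, first for slack variables and then for auxiliary variables. Section 4 proves the general lemmas. Section 5 gives the two combinatorial examples on which the theorems rest, and Section 6 contains concluding remarks.

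## 2. Preliminaries

### 2.1. Notation and symbols

We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2. The vector of ones is $e$, and the unit vectors are $e_t$. We also use

$$
\begin{aligned}
\mathbb S^n&=\text{the space of symmetric } n\times n \text{ matrices, with inner product } A\bullet X,\\
\Delta_n&=\{x\in\mathbb R^n_+: e^Tx=1\},\\
\operatorname{cone}Z&=\{tx:t\ge0,\ x\in Z\},\\
\mathbb C^*_{\mathbb K}&=\text{the set of finite sums of matrices } xx^T \text{ with } x\in\mathbb K .
\end{aligned}
$$

A *quadratic function* is a real polynomial of degree at most two. The letters $c,C,C_0,C_1$ denote positive absolute constants.

### 2.2. Hierarchies of copositivity

Quadratic functions $h_1,\dots,h_q$ form a *hierarchy with $q$ levels* on a set $P$ if $h_\ell\ge0$ on $S_{\ell-1}$ for every $\ell$, where

$$S_0=P,\qquad S_\ell=\{x\in S_{\ell-1}:h_\ell(x)=0\}.$$

The hierarchy *defines* the set $S_q$.

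A *model set* is a nonempty set $Z$ defined by a hierarchy on $\Delta_n$. Every quadratic function agrees on $\Delta_n$ with a quadratic form, and these forms give a hierarchy on $\mathbb R^n_+$ that defines $\operatorname{cone}Z$. Model sets are thus the feasible regions of the model in [1, Section 3.1] with $\mathbb K=\mathbb R^n_+$, $H_0=ee^T$ and $\rho=1$.

A set is *$(s,q)$-simple* if it is defined by a hierarchy with at most $q$ levels on a polyhedron given by at most $s$ inequalities and any number of linear equations. Such a set is closed. Its affine preimages and its sections by affine subspaces are again $(s,q)$-simple.

### 2.3. Formulations and their CPP relaxations

Let $Z\subset\Delta_n$ be a model set. A *$(k,s)$-formulation of $Z$ with $q$ equalities* is a system

$$
\tilde x=(x,\xi)\in\mathbb K,\qquad H_0\bullet\tilde x\tilde x^T=\rho,\qquad H_\ell\bullet\tilde x\tilde x^T=0\quad(\ell=1,\dots,q-1)\tag{2.1}
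$$

whose solution set projects onto $Z$. Here $\rho>0$, and $\mathbb K\subset\mathbb R^n_+\times\mathbb R^k$ is a polyhedral cone given by at most $s$ inequalities and any number of linear equations. The CPP relaxation of (2.1) is

$$
X\in\mathbb C^*_{\mathbb K},\qquad H_0\bullet X=\rho,\qquad H_\ell\bullet X=0\quad(\ell=1,\dots,q-1).\tag{2.2}
$$

Let $X_{xx}$ be the block of $X$ corresponding to $x$. The formulation is *exact* if, for every $Q\in\mathbb S^n$, the infimum of $Q\bullet X_{xx}$ over (2.2) equals $\min_{x\in Z}x^TQx$.

Suppose that the form of $H_0$ is positive on $\mathbb K\setminus\{0\}$ and that the other forms are a hierarchy on $\{\tilde x\in\mathbb K:H_0\bullet\tilde x\tilde x^T=\rho\}$. Theorem 3.2 of [1] states that (2.2) then describes the convex hull of the matrices $\tilde x\tilde x^T$ satisfying (2.1). Hence such a formulation with $p$ levels is exact and has $p+1$ equalities. Our lower bounds on equalities therefore also bound the number of levels.

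Slack variables need not be counted in $k$. A nonnegative variable that equals a linear function of $(x,\xi)$ on the solution set can be replaced by that function. Its sign constraint becomes one of the $s$ inequalities. This substitution preserves exactness and does not increase $q$.

## 3. Main results

We begin with the upper bound.

**Proposition 3.1.** *For $n\ge2$, every model set in $\Delta_n$ is defined by a hierarchy on $\Delta_n$ with at most $n(n-1)/2$ levels.*

*Proof.* Let $Z$ span a subspace $U$ of dimension $d$. If $d<n$, insert the squared distance to $U$ as a new first level. Delete each original level $h_\ell$ that vanishes identically on the set preceding it. Every remaining original level lowers the dimension of $\operatorname{span}\{xx^T:x\in S_\ell\}$. This dimension starts at no more than $d(d+1)/2$ and ends at no less than $d$. So at most $d(d-1)/2$ original levels remain. For $d<n$ we have $1+d(d-1)/2\le n(n-1)/2$. ∎

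The next lemma converts exact formulations into hierarchies.

**Lemma 3.2.** *If a model set $Z\subset\Delta_n$ has an exact $(k,s)$-formulation with $q$ equalities, then $\operatorname{cone}Z$ is the projection of an $(s,q)$-simple subset of $\mathbb R^n\times\mathbb R^k$.*

*Proof.* See Section 4.1.

Our model sets are built from the following objects. A *link system* on $[m]$, $m\ge7$, consists of a graph on $[m]$ with a linearly ordered edge set $E$, and a nonempty set $\Lambda$ of triples $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ called *links*. Each link must satisfy three conditions:

- Its entries differ pairwise by at least 3.
- The pairs $\{\lambda_1,\lambda_2\}$ and $\{\lambda_2,\lambda_3\}$ are edges, and the first precedes the second.
- The pair $\{\lambda_1,\lambda_3\}$ is not an edge.

The link *leads from* its first edge *to* its second edge. A *path of length $p$* is a sequence of $p$ links in which each leads to the edge from which the next one leads.

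The system is *succinct* if $\Lambda$ is the projection onto three coordinates of the solution set of at most 100 quadratic equations and inequalities in at most 100 integer variables with range $[0,m^2]$.

**Lemma 3.3.** *There is a constant $C_0$ with the following property. Let $(E,\Lambda)$ be a succinct link system on $[m]$, let $s\ge m$, and let $N\ge m+C_0\log s$. Then there are a model set $Z\subset\Delta_N$, defined by $|E|+3$ levels, and finitely supported probability measures $\mu_\lambda$ on $Z$ $(\lambda\in\Lambda)$ such that the following holds. If $S\subset Z$ is $(s,q)$-simple, then every path whose links satisfy*

$$\mu_\lambda(Z\setminus S)<1/640\tag{3.1}$$

*has length at most $q$.*

*Proof.* See Section 4.2.

### 3.1. The case of slack variables

**Lemma 3.4.** *If $m>20$ is not divisible by 3, there is a succinct link system on $[m]$ with a path of length at least $m^2/2-10m-2$.*

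*Proof.* See Section 5.1.

**Theorem 3.5.** *There is a constant $C$ such that, for all integers $s\ge n\ge2$, some model set in $\Delta_n$ needs at least*

$$\frac{n^2}{2}-Cn\log s$$

*equalities in every exact $(0,s)$-formulation.*

*Proof.* We may assume $n>2C\log s$, since otherwise the bound is not positive. Let $m$ be the largest integer not divisible by 3 with $m\le n-C_0\log s$. Then $m\ge n-C_0\log s-2$, and $m>20$ if $C$ is large. Apply Lemma 3.3 with $N=n$ to the system of Lemma 3.4, and let $Z$ be the resulting set.

Suppose that $Z$ has an exact $(0,s)$-formulation with $q$ equalities. By Lemma 3.2, $\operatorname{cone}Z$ is $(s,q)$-simple, and so is its section $Z$. Every link satisfies (3.1) for $S=Z$. Hence $q\ge m^2/2-10m-2$, which gives the assertion for large $C$. ∎

**Corollary 3.6.** *The completely positive cone of order $n$ has a face $F$ with the following property. Every chain $\mathbb C^*_{\mathbb R^n_+}=F_0\supset\dots\supset F_p=F$, in which each member is an exposed face of the preceding one, has $p\ge n^2/2-O(n\log n)$.*

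*Proof.* Take $Z$ from Theorem 3.5 with $s=n$, and let $F$ be the face cut out by the forms defining $Z$. Then $Z=\{x\in\Delta_n:xx^T\in F\}$. The exposing matrices of any such chain form a hierarchy defining $Z$. They give an exact $(0,n)$-formulation with $p+1$ equalities. ∎

Every feasible linear system with minimal face $F$ therefore needs this many facial reduction steps. In particular, the upper bound discussed in [12] is tight to leading order.

### 3.2. A general case with auxiliary variables

We first eliminate auxiliary variables at the cost of taking a union. We then show that a product of many copies of a cone cannot be a small union unless one copy has a large simple subset.

**Lemma 3.7.** *The projection onto $\mathbb R^n$ of an $(s,q)$-simple subset of $\mathbb R^n\times\mathbb R^k$ is a union of at most $(s+1)^k$ sets that are $(s,q)$-simple.*

*Proof.* See Section 4.3.

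**Lemma 3.8.** *Let $Y$ be a closed cone, $\mu$ a finitely supported probability measure on $Y$, and $0<\varepsilon<1$. If the $R$-fold product $Y^R$ is a union of fewer than $\exp(\varepsilon R)$ sets that are $(s,q)$-simple, then $Y$ has an $(s,2q)$-simple subset $S$ with $\mu(S)>1-\varepsilon$.*

*Proof.* See Section 4.4.

The subset $S$ may lose some links, so we need a link system whose long paths survive deletions.

**Lemma 3.9.** *Let $w$ be a positive multiple of 4. There are a succinct link system on $[6w]$ with $w^2$ edges and a nonempty set $\Lambda_0$ of its links with the following property. If a fraction less than $1/(200\log w)$ of $\Lambda_0$ is deleted, the remaining links of $\Lambda_0$ contain a path of length at least $w^2/4$.*

*Proof.* See Section 5.2.

**Theorem 3.10.** *There is a constant $c>0$ such that the following holds for all integers $s\ge n\ge2$ and $1\le k\le cn/\log^3s$. Some model set in $\Delta_n$ is defined by a hierarchy with*

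$$p\ge c\left(\frac{n}{k\log n\log s}\right)^2$$

*levels and needs at least $p/10$ equalities in every exact $(k,s)$-formulation.*

*Proof.* Put

$$\varepsilon=\frac1{128000\log n},\qquad R=\left\lfloor\frac{k\ln(s+1)}{\varepsilon}\right\rfloor+1,\qquad N=\lfloor n/R\rfloor,\qquad w=4\lfloor N/48\rfloor .$$

Then $R\le C_1k\log n\log s$. For small $c$, the bound on $k$ gives $N\ge\max\{48,2C_0\log s\}$. It follows that $w\ge n/(48R)$ and $N\ge6w+C_0\log s$.

Apply Lemma 3.3 to the system of Lemma 3.9. We obtain $Z\subset\Delta_N$ with $p=w^2+3$ levels, and $p$ satisfies the stated bound for small $c$. Let $Y=\operatorname{cone}Z$ and

$$Z^*=\Delta_n\cap(Y^R\times\{0\}).$$

At each level, add the defining forms of $Y$ over the $R$ blocks. Add the squares of the remaining $n-NR$ variables to the first level. This is a hierarchy with $p$ levels that defines $Z^*$.

Suppose that $Z^*$ has an exact $(k,s)$-formulation with $q$ equalities. By Lemmas 3.2 and 3.7, $Y^R$ is a union of at most $(s+1)^k<\exp(\varepsilon R)$ sets that are $(s,q)$-simple. Let $\mu$ be the average of the $\mu_\lambda$ over $\Lambda_0$. Apply Lemma 3.8 and intersect the resulting set with the hyperplane $e^Tx=1$. This gives an $(s,2q)$-simple set $S\subset Z$ with $\mu(Z\setminus S)<\varepsilon$.

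By Markov's inequality, (3.1) fails for a fraction less than $640\varepsilon\le1/(200\log w)$ of $\Lambda_0$. Lemmas 3.9 and 3.3 now give $2q\ge w^2/4$. Since $w\ge4$, we have $q\ge w^2/8\ge p/10$. ∎

## 4. Proofs

### 4.1. Proof of Lemma 3.2

We use facial reduction [2]. Let $\mathcal H$ be the span of the quadratic forms

$$\tilde x^TH_0\tilde x-\rho(e^Tx)^2,\qquad \tilde x^TH_\ell\tilde x\quad(\ell=1,\dots,q-1).$$

They vanish at every solution of (2.1). Start with $S_0=\mathbb K$. As long as some $h_\ell\in\mathcal H$ is nonnegative but not identically zero on $S_{\ell-1}$, let $S_\ell$ be its zero set in $S_{\ell-1}$. The chosen forms are linearly independent, so the process stops after at most $q$ steps. The final set $S$ is an $(s,q)$-simple cone, and its projection contains $\operatorname{cone}Z$.

For the reverse inclusion, let $D$ be the convex cone in the dual space of $\mathcal H$ generated by the evaluations at points of $S$. Since the process has stopped, every linear functional that is nonnegative on $D$ vanishes on $D$. The closure of $D$ is therefore a subspace. Being convex, $D$ equals that subspace.

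Let $\tilde x=(x,\xi)\in S$ with $x\ne0$. The negative of the evaluation at $\tilde x$ belongs to $D$. Hence there are $\tilde x_i=(x_i,\xi_i)\in S$ such that

$$X=\tilde x\tilde x^T+\sum_i\tilde x_i\tilde x_i^T$$

is annihilated by the matrices of all forms in $\mathcal H$. Scale $X$ so that $e^TX_{xx}e=1$. Then $X$ satisfies (2.2). By exactness and the separation theorem, $X_{xx}$ lies in the compact set $\operatorname{conv}\{zz^T:z\in Z\}$.

Thus the values at $x$ and the $x_i$ of each form defining $Z$ sum to zero. These vectors are nonnegative, so the first form vanishes at each of them. The second form is then nonnegative at each of them and also vanishes. Continuing through the levels gives $x\in\operatorname{cone}Z$. ∎

### 4.2. Proof of Lemma 3.3

Put $r=\lceil8\ln(2s)\rceil$. Steps 1–3 construct $Z$, Step 4 defines the measures, and Steps 5 and 6 prove the bound on paths.

**Step 1: A switch.** We use variables $T=(T_1,T_2,T_3)$ and $z=(f,f',g,g',\kappa_0,\kappa_1)$, where $f,f',g,g'\in\mathbb R^r$. Write $\bar j$ for $j$ modulo 2. Consider the following constraints, for $j\in[r]$ and $i=0,1$:

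$$
\begin{gathered}
0\le f_j,f'_j,\kappa_i\le1,\qquad f_j+f'_j-1\le\kappa_{\bar j}\le f_j+f'_j,\\
-1\le g_j\le\min\{1-f_j,1-f'_j\},\qquad -1\le g'_j\le\min\{f_j,f'_j\},
\end{gathered}\tag{4.1}
$$

$$
T_2-T_1\le\sum_jg_j,\qquad T_1-T_2\le\sum_jg'_j,\qquad T_1+T_3\le4\kappa_i,\qquad T_2\le4(1-\kappa_i).\tag{4.2}
$$

Let $\Sigma$ be the set of their solutions with $T\in[0,1]^3$ and $f,f'\in\{0,1\}^r$.

Take a point of $\Sigma$. If some pair $(f_j,f'_j)$ is $(0,0)$, then $\kappa_{\bar j}=0$ and $T_1=T_3=0$. If some pair is $(1,1)$, then $\kappa_{\bar j}=1$ and $T_2=0$. Otherwise $g,g'\le0$ and $T_1=T_2$. In all three cases,

$$T_1T_2=0\quad\Longrightarrow\quad T_2T_3=0.\tag{4.3}$$

For $b\in\{0,1\}^r$, let $z^b$ have $f=b$, $f'=e-b$, $g=g'=0$ and $\kappa_0=\kappa_1=1/2$. Then

$$((\tau,\tau,\theta),z^b)\in\Sigma\qquad(0\le\tau,\theta\le1).\tag{4.4}$$

**Step 2: Selecting a link with few variables.** There are colorings $\chi_1,\dots,\chi_A:[m]\to\{0,1,2,3\}$, with $A=O(\log m)$, that have two properties. In each coloring, elements of nonzero color differ by at least 3. For each link $\lambda$, some $\alpha$ *fits* $\lambda$, meaning that $\chi_\alpha(\lambda_\nu)=\nu$ for $\nu=1,2,3$.

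To see this, color $[m]$ independently and uniformly. Then simultaneously reset to 0 every element that has another element of nonzero color within distance 2. The result fits a given link with probability at least $4^{-15}$. There are at most $m^3$ links, so $O(\log m)$ independent colorings suffice with positive probability.

Next we construct a polytope $V$ with $O(\log m)$ inequalities. Some of its coordinates are designated as binary and restricted to $[0,1]$. A point $v\in V$ at which these coordinates are 0 or 1 will encode a pair $(\alpha,\lambda)\in[A]\times\Lambda$, and every pair will be encoded.

Expand in binary the integer variables that describe $\Lambda$. Add binary variables $a_1,\dots,a_A$ with sum 1, which select $\alpha$. We use the standard linearization [6]: if $a\in\{0,1\}$ and $0\le\omega\le M$, then $a\omega$ is the unique $\pi$ with

$$0\le\pi\le Ma,\qquad \omega-M(1-a)\le\pi\le\omega.$$

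A product of two of the integer variables is a linear combination of $O(\log m)$ such products. This linearizes the description of $\Lambda$ and the squares $\lambda_\nu^2$. With $6A$ more products, the quantities $a_\beta\lambda_\nu$ and $a_\beta\lambda_\nu^2$ become coordinates too. Thus, for each $t,\beta,\nu$, there is a linear function $L_{\beta,t,\nu}(v)$ that equals $a_\beta(t-\lambda_\nu)^2$ at every encoding point.

**Step 3: The model set.** Introduce variables $u_0,\dots,u_m$. For a coloring $\chi_\alpha$, each $t$ of nonzero color has a *cell* $\{t-1,t\}$. Different cells are disjoint and contain no adjacent indices. Put

$$(t^*,t^\circ)=\begin{cases}(t-1,\,t)&\text{if }\chi_\alpha(t)=1,\\(t,\,t-1)&\text{if }\chi_\alpha(t)\in\{2,3\}.\end{cases}$$

Let $U_\alpha$ be the union of the cells and $n_\alpha$ their number. Define

$$u^\alpha=\sum_{\chi_\alpha(t)\ne0}e_{t^\circ},\qquad T^\alpha_\nu(u)=\sum_{\chi_\alpha(t)=\nu}u_{t^*}.$$

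Let $P_0$ be the polytope of points $(v,u,z)$ satisfying:

- $v\in V$, $u\ge0$, $e^Tu\le m$, and (4.1);
- for each $\alpha$, the six inequalities (4.2) with $T=T^\alpha(u)$ and with $(m+r)(1-a_\alpha)$ added to every right-hand side.

The inequalities belonging to $\alpha$ are redundant when $a_\alpha=0$. In total, $P_0$ has $m+O(\log s)$ inequalities.

Our first function is

$$\varphi_1=\sum_\zeta\zeta(1-\zeta)+\sum_\alpha a_\alpha\sum_{t\notin U_\alpha}u_t,$$

where $\zeta$ runs over the binary coordinates of $v$ and the entries of $f,f'$. It is nonnegative on $P_0$. At its zeros, $f$ and $f'$ are binary, $v$ encodes a pair $(\alpha,\lambda)$, and $u$ is supported on $U_\alpha$.

The second function uses the Motzkin–Straus form [11] of a path:

$$
\varphi_2=\sum_{t=0}^m(u_t^2-2u_t)+2\sum_{t=1}^mu_{t-1}u_t+\sum_\beta a_\beta n_\beta+\sum_\beta\sum_{\chi_\beta(t)\ne0}L_{\beta,t,\chi_\beta(t)}(v)\,u_{t^*}.
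$$

In the last sum, $t^*$ refers to $\chi_\beta$. At a zero of $\varphi_1$ in $P_0$,

$$\varphi_2=\sum_{\chi_\alpha(t)\ne0}\Big[(u_{t-1}+u_t-1)^2+(t-\lambda_{\chi_\alpha(t)})^2u_{t^*}\Big]\ge0.$$

Let $W$ be the common zero set of $\varphi_1$ and $\varphi_2$ in $P_0$. On $W$, the two entries of $u$ in each cell sum to 1, and $u_{t^*}=0$ unless $t=\lambda_{\chi_\alpha(t)}$. Writing $T=T^\alpha(u)$, we therefore have $(T,z)\in\Sigma$.

Define the linear functions

$$y_t=\sum_{i=t}^m\Big(u_i-\sum_\beta a_\beta u_i^\beta\Big)\qquad(t\in[m]).$$

On $W$, a cell contained in $\{t,\dots,m\}$ contributes zero to $y_t$. Hence $y_t=0$ for color 0, $y_t=-u_{t^*}$ for color 1, and $y_t=u_{t^*}$ for colors 2 and 3. It follows that

$$y=-T_1e_{\lambda_1}+T_2e_{\lambda_2}+T_3e_{\lambda_3}\quad\text{on }W.\tag{4.5}$$

This also holds when $\alpha$ does not fit $\lambda$, because $T_\nu=0$ whenever $\chi_\alpha(\lambda_\nu)\ne\nu$.

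Now append the functions $-y_ty_{t'}$ for $\{t,t'\}\in E$, in the order of $E$. Recall that $\{\lambda_1,\lambda_3\}$ is not an edge. By (4.5), only two of these functions can be nonzero at a point of $W$. The earlier one equals $T_1T_2\ge0$. The later one equals $-T_2T_3$, which vanishes whenever the earlier one does, by (4.3). We have thus obtained a hierarchy on $P_0$. It defines the set of points of $W$ with $T_1T_2=0$.

For suitable $C_0$, the polytope $P_0$ has fewer than $N$ inequalities. List their slacks, append a nonnegative coordinate that makes the sum a positive constant, normalize, and pad with zeros. Since $P_0$ is bounded, this is an affine isomorphism onto the intersection of $\Delta_N$ with an affine subspace. Place the squared distance to that subspace before the other levels. The result is a model set $Z\subset\Delta_N$ with $|E|+3$ levels.

For each link $\lambda$, choose a fitting $\alpha$ and a point $v^\lambda$ encoding $(\alpha,\lambda)$. Let $\Phi_\lambda(T,z)$ be the image in $\mathbb R^N$ of

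$$\big(v^\lambda,\ u^\alpha-T_1(e_{\lambda_1}-e_{\lambda_1-1})+T_2(e_{\lambda_2}-e_{\lambda_2-1})+T_3(e_{\lambda_3}-e_{\lambda_3-1}),\ z\big).$$

The maps $\Phi_\lambda$ are affine. There are vectors $d_1,\dots,d_m$, independent of $\lambda$, such that

$$\Phi_\lambda(T,z)=\Phi_\lambda(0,z)-T_1d_{\lambda_1}+T_2d_{\lambda_2}+T_3d_{\lambda_3}.\tag{4.6}$$

For $(T,z)\in\Sigma$, the displayed point lies in $W$. Consequently,

$$\text{for }(T,z)\in\Sigma:\qquad\Phi_\lambda(T,z)\in Z\iff T_1T_2=0.\tag{4.7}$$

**Step 4: Test points.** Fix $b\in\{0,1\}^r$. For a nonempty $I\subset[r]$, obtain $z_-^I$ from $z^b$ by setting $f_j=f'_j=\kappa_{\bar j}=0$ for $j\in I$. Obtain $z_+^I$ by setting the same coordinates to 1. Since 1 and 2 have different parities,

$$z^b=z_\pm^{\{1\}}+z_\pm^{\{2\}}-z_\pm^{\{1,2\}}.\tag{4.8}$$

Put $i=\min I$. Let $D_\pm(I)$ consist of the points $(T,z)$ in which $z$ agrees with $z_\pm^I$ except possibly in $g_i,g'_i$, and

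$$
\begin{aligned}
D_-(I):&\quad T_1=T_3=0,\quad 0\le T_2\le g_i\le1,\quad -T_2\le g'_i\le0,\\
D_+(I):&\quad T_2=0,\quad 0\le T_3\le1,\quad 0\le T_1\le g'_i\le1,\quad -T_1\le g_i\le0.
\end{aligned}
$$

These are polytopes of dimensions 3 and 4. By (4.1) and (4.2), they lie in $\Sigma$, and $T_1T_2=0$ on them.

For $j\in[r]$, let $\omega_-^j\in D_-(\{j\})$ have $T=(0,1,0)$ and $(g_j,g'_j)=(1,-1)$. Let $\omega_+^j\in D_+(\{j\})$ have $T=(1,0,0)$ and $(g_j,g'_j)=(-1,1)$. If $b^j$ denotes $b$ with its $j$th bit reversed, then

$$\omega_-^j+\omega_+^j=((1,1,0),z^b)+(0,z^{b^j}).\tag{4.9}$$

Let $\Theta(b,j)$ consist of the following points:

- $(0,z^b)$, $((0,0,1),z^b)$, $\omega_-^j$ and $\omega_+^j$;
- the vertices and edge midpoints of one simplex of full dimension in each of the six polytopes $D_\pm(I)$, $I=\{1\},\{2\},\{1,2\}$.

There are at most $4+3\cdot10+3\cdot15<80$ points. Define $\mu_\lambda$ by choosing $(b,j)$ uniformly, choosing a point of $\Theta(b,j)$ uniformly, and applying $\Phi_\lambda$. By (4.7), $\mu_\lambda$ is supported on $Z$.

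Let $h$ be a quadratic function that vanishes on $\Phi_\lambda(\Theta(b,j))$. For an edge $\{t,t'\}$, put $\eta_h(\{t,t'\})=d_t^T(\nabla^2h)d_{t'}$. We claim that

$$h(\Phi_\lambda(T,z^b))=-\eta_h(\{\lambda_1,\lambda_2\})\,T_1T_2+\eta_h(\{\lambda_2,\lambda_3\})\,T_2T_3\tag{4.10}$$

for all $T\in\mathbb R^3$.

Indeed, a quadratic function that vanishes at the vertices and edge midpoints of a simplex vanishes on its affine hull. Hence $\phi=h\circ\Phi_\lambda$ vanishes at all points $((0,T_2,0),z_-^I)$ and $((T_1,0,T_3),z_+^I)$, for the three sets $I$ in (4.8). For fixed $T$, the difference $\phi(T,z)-\phi(0,z)$ is affine in $z$. By (4.8) and $\phi(0,z^b)=0$, the function $\phi(\cdot,z^b)$ vanishes on the $T_2$-axis and on the plane $T_2=0$. It is therefore a combination of $T_1T_2$ and $T_2T_3$, whose coefficients are given by (4.6). This proves (4.10).

**Step 5: The inequalities cannot remove a link.** Let $S\subset Z$ be defined by a hierarchy $h_1,\dots,h_q$ on a polyhedron $P$ with at most $s$ inequalities. Let $\lambda$ satisfy (3.1). We show that there are $b$ and $\delta\in(0,1]$ such that (4.10) holds for every quadratic function vanishing on $S$, and

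$$\Phi_\lambda((\tau,\tau,\theta),z^b)\in P\qquad(0\le\tau,\theta\le\delta).\tag{4.11}$$

As in the hiding set method of Kaibel and Weltge [8], the point is that one inequality can obstruct only a few of exponentially many candidates.

Call $(b,j)$ *complete* if $\Phi_\lambda(\Theta(b,j))\subset S$. By (3.1), less than $1/8$ of the pairs are incomplete. Hence less than half of the vectors $b$ have at least $r/4$ incomplete indices $j$.

Let $\psi\ge0$ be an inequality of $P$, composed with $\Phi_\lambda$. Call $j$ *ascending* for $(\psi,b)$ if $\psi(0,z^{b^j})>\psi(0,z^b)$. Since $\psi(0,z^b)$ is affine in $b$, this depends only on $b_j$ and holds for at most one of its two values. By Hoeffding's bound for the binomial distribution, the fraction of vectors $b$ with at least $3r/4$ ascending indices is at most $\exp(-r/8)\le1/(2s)$.

We can therefore fix $b$ with fewer than $r/4$ incomplete indices and, for every $\psi$, fewer than $3r/4$ ascending indices. Some $(b,j)$ is complete, so (4.10) holds for every quadratic function vanishing on $S$. In particular, the linear equations of $P$ hold at $\Phi_\lambda(T,z^b)$ for all $T$. The points with $T=0$ and $T=(0,0,1)$ lie in $P$.

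Consider an inequality $\psi$. If $\psi(0,z^b)>0$, it holds at $((\tau,\tau,0),z^b)$ for small $\tau$. If $\psi(0,z^b)=0$, choose an index $j$ that is complete and not ascending. By (4.9),

$$\psi((1,1,0),z^b)=\psi(\omega_-^j)+\psi(\omega_+^j)-\psi(0,z^{b^j})\ge0,$$

and the same conclusion follows. Convexity of $P$ now gives (4.11).

**Step 6: Each level removes at most one link.** Consider a path of $p$ links satisfying (3.1), with successive edges $E_1,\dots,E_{p+1}$. For $i<p$, let $\Gamma_i\subset P$ be the set of points (4.11) for the $i$th link. Let $\Gamma_p$ consist of those points for the last link that have $\theta=0$. By (4.10), each $h=h_\ell$ takes the values

$$-\eta_h(E_i)\tau^2+\eta_h(E_{i+1})\tau\theta\tag{4.12}$$

on $\Gamma_i$.

We prove by induction that $\Gamma_i\subset S_\ell$ whenever $i>\ell$. This holds for $\ell=0$. Suppose it holds for some $\ell<q$. Then $h=h_{\ell+1}$ is nonnegative on $\Gamma_{\ell+1},\dots,\Gamma_p$. Setting $\theta=0$ in (4.12) gives $\eta_h(E_i)\le0$ for $\ell+1\le i\le p$. Fixing $\theta>0$ and letting $\tau\downarrow0$ gives $\eta_h(E_{i+1})\ge0$ for $\ell+1\le i<p$. Thus $\eta_h(E_i)=0$ for $\ell+2\le i\le p$. So $h$ vanishes on $\Gamma_{\ell+2},\dots,\Gamma_p$, which completes the induction.

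If $q<p$, then $\Gamma_p\subset S\subset Z$. This contradicts (4.4) and (4.7) for $\tau>0$. ∎

### 4.3. Proof of Lemma 3.7

We substitute finitely many affine expressions for each variable, as in linear quantifier elimination [17]. By induction, it suffices to treat $k=1$. Let $S$ be defined by $h_1,\dots,h_q$ on $P\subset\mathbb R^n\times\mathbb R$. We find at most $s+1$ affine functions $\sigma$ such that every $x$ in the projection of $S$ satisfies $(x,\sigma(x))\in S$ for one of them. The sets $\{x:(x,\sigma(x))\in S\}$ then give the required union.

If an equation of $P$ involves $\xi$, solving it for $\xi$ gives one function that suffices. Assume that none does. For each inequality involving $\xi$, take the function $\sigma$ that makes it active. Take also one more function $\sigma_0$, as follows. If some level has a nonzero coefficient of $\xi^2$, let $h_\ell$ be the first such level, and define $\sigma_0$ by $\partial h_\ell/\partial\xi=0$. Otherwise put $\sigma_0=0$.

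Let $(x,\xi)\in S$, and let $I$ be the closed interval $\{\xi':(x,\xi')\in P\}$. If $\xi$ is an endpoint of $I$, an inequality involving $\xi$ is active, and we are done.

Suppose that $\xi$ is interior to $I$. An affine function that is nonnegative on $I$ and zero at $\xi$ vanishes on $I$. Thus all levels before the first one containing $\xi^2$ vanish on $\{x\}\times I$. If that level $h_\ell$ exists, it is nonnegative there and zero at $\xi$, so $\xi=\sigma_0(x)$. If it does not exist, then $\{x\}\times I\subset S$. In that case we use an endpoint of $I$, or $\sigma_0=0$ when $I=\mathbb R$. ∎

### 4.4. Proof of Lemma 3.8

For an $(s,q)$-simple set $S$ containing 0, put

$$\mathcal T(S)=\{d:td\in S\text{ for all sufficiently small }t>0\}.$$

We first show that $\mathcal T(S)$ is $(s,2q)$-simple. Let $S$ be defined by $h_1,\dots,h_q$ on $P$. Write $h_\ell=l_\ell+Q_\ell$, where $l_\ell$ is linear and $Q_\ell$ is a quadratic form. Let $P'$ be the cone given by the equations of $P$ and its inequalities that are active at 0. Then

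$$\mathcal T(S_\ell)=\{d\in P':l_i(d)=Q_i(d)=0\ (i\le\ell)\}.$$

For $d\in\mathcal T(S_{\ell-1})$, we have $t\,l_\ell(d)+t^2Q_\ell(d)\ge0$ for small $t>0$. Hence $l_\ell(d)\ge0$, and $Q_\ell(d)\ge0$ if $l_\ell(d)=0$. So $l_1,Q_1,\dots,l_q,Q_q$ is a hierarchy on $P'$ defining $\mathcal T(S)$. The same description shows that, if $d\notin\mathcal T(S)$, then $td\notin S$ for all small $t>0$.

Now suppose that every $(s,2q)$-simple subset of $Y$ has measure at most $1-\varepsilon$. We choose $x_1,\dots,x_R\in Y$ successively. Let $M_i$ be the number of members of the union that contain $x^{(i)}=(x_1,\dots,x_i,0,\dots,0)$.

For each of these $M_i$ members $S$, the slice

$$S'=\{x:(x_1,\dots,x_i,x,0,\dots,0)\in S\}$$

is an $(s,q)$-simple subset of $Y$ containing 0. Hence $\mathcal T(S')\subset Y$ has measure at most $1-\varepsilon$. By averaging, some $d$ in the support of $\mu$ belongs to at most $(1-\varepsilon)M_i$ of the sets $\mathcal T(S')$.

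Put $x_{i+1}=td$ with $t>0$ small. Members that do not contain $x^{(i)}$ are closed, so they do not contain $x^{(i+1)}$. Neither do the members with $d\notin\mathcal T(S')$. Therefore $M_{i+1}\le(1-\varepsilon)M_i$, and $M_R\le\exp(-\varepsilon R)M_0<1$. This contradicts $x^{(R)}\in Y^R$. ∎

## 5. Examples

### 5.1. A trail through almost all pairs

We prove Lemma 3.4. Represent residues modulo $m$ by elements of $[m]$. For each even integer $\gamma$ with $10\le\gamma<m/2$, form the block

$$0,\ \gamma,\ 3,\ 3+\gamma,\ 6,\ 6+\gamma,\ \dots,\ 3(m-1),\ 3(m-1)+\gamma\pmod m.$$

Concatenate the blocks in increasing order of $\gamma$. The result is a sequence $\sigma_1,\dots,\sigma_L$ with $L=2m\lceil m/4-5\rceil$.

Each pair of consecutive terms has the form

$$\{3j,\,3j+\gamma\}\qquad\text{or}\qquad\{3(j+1),\,3(j+1)+\gamma-3\}.$$

This includes the pairs that join two blocks. Their cyclic distances are $\gamma$ and $\gamma-3$, which lie in $[7,m/2)$. The distance determines both the form of the pair and $\gamma$. Since 3 is invertible modulo $m$, all these pairs are distinct. Take them as the edges, in the order in which they occur.

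Terms two positions apart have cyclic distance 3 or 5, so they do not form an edge. The triples $(\sigma_i,\sigma_{i+1},\sigma_{i+2})$ are therefore links. They form a path of length $L-2\ge m^2/2-10m-2$.

These links are described by $1\le i\le L-2$ and, for $\nu=1,2,3$, by

$$i+\nu-2=2ma_\nu+2j_\nu+\beta_\nu,\qquad \lambda_\nu+mt_\nu=m+3j_\nu+\beta_\nu(10+2a_\nu),$$

in nonnegative integers with $j_\nu\le m-1$, $\beta_\nu\le1$ and $1\le\lambda_\nu\le m$. Hence the system is succinct. ∎

### 5.2. A grid whose long paths survive deletions

We prove Lemma 3.9. Graphs that keep long paths after deletions go back to Erdős, Graham and Szemerédi [4]. We use the binary search argument from monotonicity testing [5] in the rows and columns of a grid.

Identify the position $(i,j)\in[w]^2$ with the edge $\{3i,3(w+j)\}$. Order the positions row by row. Within row $i$, let $j$ increase if $i$ is odd and decrease if $i$ is even. Two positions in the same row or column are edges with a common vertex. They determine a link from the earlier to the later one, with the common vertex as $\lambda_2$. The other two vertices are not adjacent because the graph is bipartite. Let $\Lambda$ consist of all these links.

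A link from $(i,j)$ to $(i',j')$ is described by $i=2a+\gamma$, with $\beta,\gamma\in\{0,1\}$, and

$$\beta(i'-i)=0,\qquad(1-\beta)(j'-j)=0,\qquad(i'-i)+(2\gamma-1)(j'-j)\ge1,$$

$$\lambda=3\beta\,(w+j,\ i,\ w+j')+3(1-\beta)\,(i,\ w+j,\ i').$$

Thus the system is succinct.

Fix a balanced binary search tree on $[w]$, in which each element has at most $\log w$ proper ancestors. Assign to $(i,j)$ its links with the positions $(i,j')$, where $j'$ is a proper ancestor of $j$, and with the positions $(i',j)$, where $i'$ is a proper ancestor of $i$. Let $\Lambda_0$ be the set of assigned links. Each is assigned to exactly one position, and $|\Lambda_0|\le2w^2\log w$.

Delete a fraction less than $1/(200\log w)$ of $\Lambda_0$. Call a position *bad* if one of its assigned links is deleted, and *good* otherwise. Fewer than $w^2/100$ positions are bad.

The lowest common ancestor of two elements of $[w]$ lies between them. Hence any two good positions in one row or one column are joined, from the earlier to the later, by a path of one or two remaining links.

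Fewer than $w/10$ rows contain more than $w/10$ bad positions. Keep the pairs of rows $(2i-1,2i)$ in which neither row is of this kind. At least $4w/5$ rows are kept, and their directions alternate. The last quarter of each kept row therefore occupies the same columns as the first quarter of the next kept row. Since $w/4>2w/10$, one of these columns is good in both rows.

Pass from each kept row to the next through such a column. Within each kept row, visit in order all good positions in its middle half, of which there are at least $2w/5$. The resulting path has length at least $8w^2/25-1\ge w^2/4$. ∎

## 6. Concluding remarks

The reduction to two equalities that is available for Burer's class does not extend to the whole model of [1] by means of subexponentially many slack variables. In that setting, Proposition 3.1 and Theorem 3.5 determine the worst-case number of equalities as $(1/2-o(1))n^2$. Theorem 3.10 shows that long hierarchies persist when a limited number of arbitrary variables is allowed.

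The bounds concern formulations over polyhedral cones that are exact for all objectives. They do not apply to a formulation designed for one objective. The constants have not been optimized, and the results are informative only for large $n$.

Two gaps remain. In the original variables, the worst-case number of levels lies between $n^2/2-O(n\log n)$ and $n(n-1)/2$, and we do not know whether the logarithm is necessary. For auxiliary variables, we do not know whether the factor $k^{-2}$ in Theorem 3.10 is optimal.
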